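\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dGL}{\ensuremath{\mathsf{dGL}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\fb}{\mathsf{fb}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\win}{\varsigma}
\newcommand{\tick}{\rightsquigarrow}
\newcommand{\Smax}{S_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cont}{\mathfrak{c}}

\title{Maximal Winning Control Envelopes for Hybrid Games}
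\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control envelope for a hybrid game should permit many controllers and
guarantee that each of them wins. Kabra, Laurent, Mitsch, and Platzer showed
that every game of differential game logic (\dGL) has a maximal inductive
subvalue map. That envelope keeps winning possible, but it can let the
controller lose by repeating a loop forever. This paper computes, for every
\dGL{} game and goal, a \dGL-definable envelope that permits the same finite
behaviors and in which \emph{every} play is won. Its plays include those of
every other winning envelope. It uses finitely many real ghost variables, which
the controller updates. It simulates, move by move, every winning envelope whose
step relation is an analytic set. For games with first-order tests and domains,
this covers all Borel winning strategies. These simulations add only linear
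arithmetic to the runtime checks of the map, while a one-time initial check and
a fallback policy use general \dGL{} formulas. We also characterize when a
single winning envelope with real ghosts simulates \emph{all} winning strategies
within an inductive map. For first-order maps, tests, and domains, an explicit
envelope does so whenever any does.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A hybrid game specifies a control problem as a program whose choices are divided
between the controller, called Angel, and the environment, called Demon
\cite{Platzer15}. A winning strategy is one solution to the problem. A
\emph{control envelope} describes a family of solutions, within which a
controller can be tuned, learned, or replaced without a new correctness proof.
An envelope therefore has two obligations. Everything that it permits must win,
and it should permit as much as possible.

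Kabra, Laurent, Mitsch, and Platzer \cite{KLMP} represent envelopes for
differential game logic (\dGL) by \emph{subvalue maps}, which guard each subgame
with a formula. They prove that an \emph{inductive} subvalue map always leaves
Angel some way to win within the map, and that every game has a maximal
inductive map \cite[Sections 6 and 7]{KLMP}. These theorems do not make every
permitted play a win, because the maps deliberately put no bound on the
repetitions of Angel's loops. In their introductory example, the loop
$(v:=v+a)^*$ may be repeated forever from $x=v=a=1$. Likewise, a controller for
a reach-avoid problem can obey the maximal map and never arrive. Forbidding more
moves restores winning but gives up maximality. Once the maximal map has a
losing play, no winning policy is maximal, even among policies that see the
whole history (Proposition~\ref{prop:nomax}).

This paper meets both obligations for all of \dGL. The envelope asks the
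controller to maintain a few \emph{ghost variables}, which do not affect the
game. They hold countdown clocks for Angel's loops. Counting down natural
numbers is too restrictive, since the time that a correct controller needs can
depend on moves that Demon has yet to make. We give one clock, defined in linear
real arithmetic and independent of the game, that can count down from any
countable ordinal. A controller that exhausts its clock must continue with a
fallback policy that wins from everywhere in the map.

The contributions are as follows.
\begin{enumerate}
\item We turn every inductive subvalue map into a definable envelope that has
the same finite behaviors, and whose plays are \emph{exactly the winning plays}
of the map (Theorem~\ref{thm:main}). For the maximal map, this gives a greatest
winning envelope under inclusion of plays (Corollary~\ref{cor:max}).
\item We show that this envelope simulates, without knowledge of future moves,
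every winning envelope within the map that has an analytic step relation. The
added check per move is quantifier-free and linear (Theorem~\ref{thm:main}).
\item We give a necessary and sufficient condition for one winning envelope with
real ghosts to simulate \emph{all} winning strategies within an inductive map.
When the map, tests, and domains are first-order, one explicit construction
succeeds whenever the condition holds (Theorem~\ref{thm:all}).
\end{enumerate}
The constructions compute formulas. As with the maximal map of \cite{KLMP}, we
claim no decision procedure for those that contain modalities, which here
include the initial check and the fallback policy. The fallback policy adapts a
known construction from fixed-point logic \cite{CGLP}.

\section{Differential Game Logic}
\label{sec:dgl}

We recall \dGL{} \cite{Platzer15} in the notation of \cite{KLMP}. Games have the
grammar
\[
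\begin{aligned}
\alpha,\beta ::={}& x:=e \mid \alpha;\beta \mid {?Q} \mid x:=* \mid
   \{x'=f(x)\,\&\,Q\} \mid \alpha\cup\beta \mid \alpha^* \\
 &\mid {!Q} \mid x:=\otimes \mid \{x'=f(x)\,\&\,Q\}^d \mid
   \alpha\cap\beta \mid \alpha^\times ,
\end{aligned}
\]
where terms are polynomials and the tests and domains $Q$ are formulas. The last
five constructs on the first line are Angel's test, free assignment,
differential equation, choice, and loop. The second line lists Demon's versions.

The monotone operator $\win_\alpha$ sends a set $X$ of states to the set from
which Angel can win $\alpha$ with target $X$. It interprets the formula
$\dia{\alpha}\phi$. In particular, $\win_{\alpha^*}(X)$ is the least fixpoint of
$Z\mapsto X\cup\win_\alpha(Z)$, and $\win_{\alpha^\times}(X)$ is the greatest
fixpoint of $Z\mapsto X\cap\win_\alpha(Z)$. Exchanging the players throughout
$\alpha$ gives a game $\alpha^d$ with
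$\win_{\alpha^d}(X)=\win_\alpha(X^\complement)^\complement$. A formula is
\emph{first-order} if it has no modalities. \emph{Definable} means definable in
\dGL. We work in ZFC and write $\cont$ for the cardinality of $\R$.

\paragraph{Positions and moves.}
Fix a game $\alpha$ and a goal $\phi$. States are valuations of a finite tuple
$\bar x$ that contains all variables of the given games and formulas. A
\emph{label} is an occurrence of a subgame of $\alpha$, or the symbol $\fin$.
The successor of a subgame is the label played after it. We set
$\suc(\alpha)=\fin$ and
\[
\begin{array}{ll}
\suc(g)=d,\ \ \suc(d)=\suc(b) & \text{if } b=g;d,\\
\suc(g)=\suc(d)=\suc(b) & \text{if } b=g\cup d \text{ or } b=g\cap d,\\
\suc(g)=b & \text{if } b=g^* \text{ or } b=g^\times .
\end{array}
\]
A \emph{position} is a pair $(b,\sigma)$ of a label and a state. If $b$ is
atomic, there is a \emph{move} to $(\suc(b),\sigma')$ for each state $\sigma'$
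that $b$ can produce from $\sigma$. A failed test produces none. The other moves
keep the state. They lead from $g;d$ to $g$, from a choice to either branch, and
from a loop $b$ to its body or to $\suc(b)$. Angel owns the positions of her
five constructs and the positions $(\fin,\sigma)$ with $\sigma\not\models\phi$.
Demon owns the rest.

A position is \emph{inside} $b$ if its label is $b$ or a subgame of $b$. It is a
\emph{head} of a loop $\ell$ if its label is $\ell$. A path of moves can enter
$b$ only at label $b$, and can leave $b$ only to label $\suc(b)$.

\paragraph{Plays.}
A \emph{play} is a maximal path. A finite play is lost by the owner of its last
position. An infinite play \emph{diverges in} a loop $\ell$ if it eventually
stays inside $\ell$ and visits heads of $\ell$ infinitely often. There is
exactly one such loop, namely the smallest subgame inside which the play
eventually stays. The owner of that loop loses. Adding or removing a finite
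prefix thus never changes the winner.

\paragraph{Policies.}
A \emph{policy} $P$ is a set of moves that contains all of Demon's moves. A
\emph{$P$-strategy} chooses a move of $P$ at every Angel position it reaches,
and may depend on the whole path so far. The policy is definable if there are
formulas $P_{b,b'}(\bar x,\bar y)$ that describe its moves from $(b,\bar x)$ to
$(b',\bar y)$. The set of all moves is definable. For atomic $b$, use
$\dia{b^\circ}\,\bar x=\bar y$, where $b^\circ$ is Angel's version of $b$.

A definable policy can be built into the game. Abbreviate
$P_{b,b'}(\bar x,\bar x)$ by $P_{b,b'}$, take fresh variables $\bar y$, and let
\[
b^P\equiv
\begin{cases}
\bar y:=*;\ ?P_{b,\suc(b)}(\bar x,\bar y);\ \bar x:=\bar y
  & \text{if $b$ is atomic and Angel's},\\
(?P_{b,g};g^P)\cup(?P_{b,d};d^P) & \text{if } b=g\cup d,\\
(?P_{b,g};g^P)^*;\ ?P_{b,\suc(b)} & \text{if } b=g^* .
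\end{cases}
\]
The translation fixes the other atomic games and commutes with the other
operators. The usual game reading of fixpoints then takes the following form.

\begin{lemma}[Formulas and strategies]
\label{lem:adequacy}
Let $P$ be a definable policy and let $b_{i+1}=\suc(b_i)$ for $i<k$. Then
$\sigma\in\win_{b_0^P;\dots;b_{k-1}^P}(X)$ if and only if Angel has a
$P$-strategy from $(b_0,\sigma)$ under which every play either passes through
$b_0,\dots,b_{k-1}$ in turn and arrives at $b_k$ with a state in $X$, or remains
in one of these subgames and is won by her. The strategy is needed only until
that arrival.
\end{lemma}

\section{Overview}
\label{sec:overview}

Consider a rover that must reach $x\ge0$. In each round Angel picks a direction,
and Demon lets the rover drive for between one and two time units:
\begin{equation}
\label{eq:rover}
\bigl((v:=1\cup v:=-1);\ t:=0;\ \{x'=v,\,t'=1\,\&\,t\le2\}^d;\ !\,t\ge1\bigr)^* .
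\end{equation}
Angel can win from every position inside this loop. The maximal subvalue map
therefore guards every subgame by $\top$, and only forbids stopping while $x<0$.
It permits driving left forever.

\paragraph{Cores (Section~\ref{sec:core}).}
The policy that drives right while $x<0$, and stops otherwise, wins from every
position of the map. We call such a policy a \emph{core}. Every inductive map
has a definable core. By itself a core can be a poor envelope. This one forbids
every detour.

\paragraph{Clocks (Section~\ref{sec:max}).}
We let Angel use all moves of the map for as long as she can make a clock tick
once per round. After that she must follow the core. Suppose that her controller
drives one round, observes a duration $t>1$, patrols for $\lceil1/(t-1)\rceil$
rounds, and then heads for the goal. This controller wins, but no number chosen
in advance bounds its rounds. Nesting the pattern produces Borel controllers
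that need arbitrarily large countable ordinals. A single clock on $\R^5$ serves
all of them.

\paragraph{Stalls (Section~\ref{sec:limits}).}
In \eqref{eq:rover}, Angel can always prolong the loop in a way that lets Demon
choose among continuum many continuations. This is an example of a \emph{stall}.
Stalls are the exact obstruction to admitting all winning strategies, including
those that are not Borel.

\medskip
All proofs are in Appendix~\ref{app:proofs}.

\section{Control Envelopes}
\label{sec:envelopes}

\subsection{Inductive Subvalue Maps}

For a map $S$ from labels to formulas, let
$V_S=\{(b,\sigma):\sigma\models S(b)\}$. Its policy $P_S$ consists of Demon's
moves and of Angel's moves into $V_S$. An \emph{$S$-path} is a path in $V_S$
that starts at label $\alpha$. An \emph{$S$-play} is an $S$-path that is a play.

The next definition is that of \cite[Section 6]{KLMP}, with the recursion
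unfolded and compatibility with the goal included. The game $b^{P_S}$ is
equivalent to their existential projection. As in that projection, the map
guards a differential equation at its endpoint.

\begin{definition}[Inductive subvalue map]
\label{def:inductive}
The map $S$ is \emph{inductive} if $S(\fin)\to\phi$ is valid and, for every
subgame $b$, the formula $S(b)$ implies
\[
\begin{array}{ll@{\qquad}ll}
\dia{b}S(\suc(b)) & \text{if $b$ is atomic}, & S(g) & \text{if } b=g;d,\\
S(g)\lor S(d) & \text{if } b=g\cup d, & S(g)\land S(d) & \text{if } b=g\cap d,\\
\dia{b^{P_S}}S(\suc(b)) & \text{if } b=g^*, &
S(g)\land S(\suc(b)) & \text{if } b=g^\times .
\end{array}
\]
\end{definition}

The maximal map of \cite{KLMP} is given by $\Smax(\fin)\equiv\phi$ and
$\Smax(b)\equiv\dia{b}\Smax(\suc(b))$.

\subsection{Envelopes with Ghost Variables}

We compare against a broad class of envelopes, which may have memory and need
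not be definable.

\begin{definition}[Winning envelope]
\label{def:envelope}
An \emph{envelope} $F$ has a set of at most $\cont$ \emph{ghost values}. Its
\emph{configurations} are pairs of a position and a ghost value. It specifies a
set of initial configurations, all with label $\alpha$, and a \emph{step}
relation on configurations. Every step projects to a move. At a reachable
configuration, every move of Demon is the projection of some step.

A \emph{run} is a sequence of steps from an initial configuration. The
\emph{paths} of $F$ are the projections of its runs, and its \emph{plays} are
those paths that are plays. The envelope \emph{wins} if every maximal run
projects to a play won by Angel. It \emph{stays in} $S$ if all its paths are
$S$-paths.
\end{definition}

A winning envelope never leaves Angel without a step, and she wins however she
chooses her moves and ghost values. An envelope is \emph{history-based} if its
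ghost value is the path so far. Such envelopes are the ordinary nondeterministic
policies with unlimited memory. A \emph{strategy}, started from some set of
states, is a history-based envelope with exactly one step at each reachable
Angel configuration.

Inclusion of plays is one way to compare envelopes. A controller needs more,
since it must find the ghost values while the game is in progress.

\begin{definition}[Simulation]
An envelope $G$ \emph{simulates} $F$ if some relation between their
configurations has the following properties. Related configurations have the
same position. Every initial configuration of $F$ is related to an initial
configuration of $G$. From a related pair, every step of $F$ can be matched by a
step of $G$ that leads to a related pair.
\end{definition}

A subset of a Polish space is \emph{analytic} if it is a continuous image of a
Borel set. An envelope is \emph{analytic} if its ghost values form a Polish
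space and its step relation is analytic. Its initial set may be arbitrary.

\begin{lemma}[Scope]
\label{lem:scope}
\leavevmode
\begin{enumerate}
\item The map $\Smax$ is inductive, and every winning envelope stays in $\Smax$.
\item If the tests and domains of $\alpha$ are first-order, then the set of
moves is analytic. In that case every strategy whose moves are a Borel function
of the history is an analytic envelope.
\end{enumerate}
\end{lemma}

\section{Winning Cores}
\label{sec:core}

An inductive map promises a winning strategy from each of its positions. This
section provides one definable policy that keeps all these promises.

\begin{definition}[Core]
A \emph{core} for $S$ is a policy $P\subseteq P_S$ such that every Angel
position in $V_S$ has a move in $P$, and Angel wins every play that starts in
$V_S$ and uses only moves of $P$.
\end{definition}

\begin{theorem}[Definable cores]
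\label{thm:core}
From $\alpha$ and an inductive map $S$ one can compute \dGL{} formulas that
define a core for $S$.
\end{theorem}

The construction treats Angel's loops from the outside in. For each loop, it
measures a position by the fixpoint stage at which the position becomes winning.
It then removes the moves of Angel that raise this stage, and the repetitions
that fail to lower it. Stages are ordinals, so they are not stored in variables.
They are compared by a game in which two copies of the loop race each other.

\begin{remark}
The race is Moschovakis's stage comparison \cite{Mos}. Canavoi, Gr\"adel,
Le{\ss}enich, and Pakusa \cite{CGLP} used stage comparison to define winning
strategies of parity games in fixed-point logic. Theorem~\ref{thm:core} is a
\dGL{} counterpart of their result, which we prove directly and use as a tool.
\end{remark}

\section{Maximal Winning Solution}
\label{sec:max}

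\subsection{A Linear Clock}

A \emph{clock} is a binary relation $\tick$ on some $\R^k$, whose pairs are
called \emph{ticks}. A value $c$ is \emph{terminating} if no infinite sequence
of ticks starts at $c$. Its \emph{height} is then the ordinal
$\|c\|=\sup\{\|c'\|+1:c\tick c'\}$. For a definable clock, the terminating
values are defined by
\begin{equation}
\label{eq:term}
\bigl\langle(\tilde c:=\otimes;\ !(c\tick\tilde c);\ c:=\tilde c)^*\bigr\rangle\bot ,
\end{equation}
since this formula denotes the least set that contains a value whenever it
contains all its successors.

\begin{definition}[Linear clock]
\label{def:clock}
Let $\sh(s)=2s$ for $s<\frac12$, and $\sh(s)=2s-1$ otherwise. The clock
$\tick_1$ on $\R^5$ has the following ticks from $(w,n,i,j,s)$:
\[
\begin{array}{lll}
\text{(a)} & \text{to } (w,m,m,2n,w) \text{ for any real } m\ge1
  & \text{if } i=j=0 \text{ and } s\ge\frac12,\\[2pt]
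\text{(b)} & \text{to } (w,n,i-1,j,\sh(s))
  & \text{if } i>1, \text{ or } i=1 \text{ and } \sh(s)\ge\frac12,\\[2pt]
\text{(c)} & \text{to } (w,n,0,j-1,\sh(s))
  & \text{if } i=0 \text{ and } j\ge1 .
\end{array}
\]
\end{definition}

The binary digits of $w$ encode a well-founded relation. Tick (a) proposes a
descent from $n$ to $m$. Ticks (b) and (c) check the proposal by reading one
digit at a time. The check is thus spread over many rounds of the game, and a
false proposal gains only finitely many ticks.

\begin{lemma}[Countable heights]
\label{lem:clock}
For every countable ordinal $\theta$, the clock $\tick_1$ has a terminating
value of height at least $\theta$.
\end{lemma}

\subsection{Clocked Envelopes}

A move to a head of $\ell$ \emph{enters} $\ell$ if it comes from outside $\ell$,
and \emph{returns to} $\ell$ otherwise.

\begin{definition}[Clocked envelope]
\label{def:clocked}
Let $S$ be inductive, $P$ a core for $S$, and $\tick$ a clock. The ghosts of
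$E(S,P,\tick)$ are a flag $\fb$, a clock value $c_0$, and a clock value $c_\ell$
for each Angel loop $\ell$. Initially the state satisfies $S(\alpha)$, the flag
is $0$, the value $c_0$ is terminating, and each $c_\ell$ equals $c_0$. There
are two kinds of steps.
\begin{itemize}
\item A \emph{free step} requires $\fb=0$ and takes any move into $V_S$. If the
move enters an Angel loop $\ell$, it sets $c_\ell$ to $c_0$. If the move returns
to an Angel loop $\ell$, it must replace $c_\ell$ by some $c'$ with
$c_\ell\tick c'$.
\item A \emph{fallback step} takes any move of $P$ and sets $\fb$ to $1$.
\end{itemize}
All other ghosts keep their values.
\end{definition}

\begin{theorem}[Winning envelope of a subvalue map]
\label{thm:main}
Let $S$ be an inductive map, let $P$ be a core for $S$, and let
$E=E(S,P,\tick_1)$.
\begin{enumerate}
\item \emph{Winning.} The envelope $E$ wins, and it can start in every state
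that satisfies $S(\alpha)$.
\item \emph{Plays.} The finite paths of $E$ are exactly the finite $S$-paths.
The plays of $E$ are exactly the $S$-plays won by Angel.
\item \emph{Controllers.} Using free steps only, $E$ simulates every analytic
winning envelope $F$ that stays in $S$. If the initial set of $F$ is also
analytic, then a single value of $c_0$ suffices, and the ghost update can be
chosen as a Borel function of the current ghosts and the step of $F$.
\item \emph{Checks.} If $\alpha$ has $N$ Angel loops, then $E$ has $5N+6$ real
ghost variables. For a given move, a free step checks only the guard of $S$ at
the target and a quantifier-free linear formula in the ghosts. Formulas defining
$E$ can be computed from $\alpha$, $S$, and formulas defining $P$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Maximal winning envelope]
\label{cor:max}
From any \dGL{} game $\alpha$ and goal $\phi$ one can compute a definable
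envelope that wins from every state satisfying $\dia{\alpha}\phi$. It has the
same finite paths as the maximal subvalue map, contains every play of every
winning envelope, and simulates every analytic winning envelope.
\end{corollary}

\begin{remark}
The synthesis framework of \cite[Section 8]{KLMP} produces quantifier-free maps
so that runtime checks are cheap. For such a map, all checks on free steps
remain quantifier-free, and each tick takes a constant number of operations on
reals. The controllers of item 3 never consult the core. If the tests, domains,
map, and core are all first-order, as they can be for the rover, then $E$ is
itself analytic. It is then a greatest element, under simulation, among the
analytic winning envelopes that stay in $S$.
\end{remark}

\section{Limits of Permissiveness}
\label{sec:limits}

Theorem~\ref{thm:main} asks the controller to choose ghost values, uses a modal
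initial check, and restricts the envelopes that it simulates. This section shows
that none of these features can simply be dropped.

\subsection{Ghost Choices and the Initial Check}

\begin{proposition}[No maximal policy]
\label{prop:nomax}
Let $S$ be inductive. Order the history-based winning envelopes that stay in $S$
by inclusion of their finite paths. This order has a maximal element if and only
if Angel wins every $S$-play.
\end{proposition}

\begin{proposition}[No analytic initial check]
\label{prop:init}
In the game \eqref{eq:rover}, no analytic winning envelope with an analytic
initial set simulates all Borel winning strategies.
\end{proposition}

\subsection{Admitting Every Winning Strategy}

For some games, no measurability assumption on strategies is needed. The
following case covers the Angel loops in the models listed in \cite{KLMP}.

\begin{proposition}[Finite branching]
\label{prop:finite}
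Suppose that no Angel loop contains a Demon loop, a Demon differential equation,
or a Demon free assignment. Then the envelope of Theorem~\ref{thm:main}
simulates every winning strategy that stays in $S$.
\end{proposition}

In general, the answer depends on how widely Demon can branch while Angel
prolongs a loop.

\begin{definition}[Stall]
\label{def:stall}
Let $\ell$ be an Angel loop. A \emph{fan} from a head $p$ of $\ell$ is a set of
paths from $p$ to heads of $\ell$, all of the same positive length and all lying
in $V_S$ and inside $\ell$, such that any two first differ by a move of Demon. A
\emph{stall} of $S$ is a set $K$ of heads of one Angel loop such that some
member of $K$ lies on an $S$-path, and every member of $K$ has a fan of $\cont$
paths that end in $K$.
\end{definition}

Let $\tick_2$ be the following definable clock on $\R^{11}$, whose first
coordinate distinguishes one \emph{top} value from pairs of values of $\tick_1$.
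The top value ticks to every pair of terminating values. A pair $(c_1,c_2)$
ticks to $(c_1,c_2')$ if $c_2\tick_1c_2'$. It also ticks to $(c_1',c_2')$ if
$c_1\tick_1c_1'$ and $c_2'$ is terminating. This clock repeats the check
\eqref{eq:term} at runtime.

\begin{theorem}[All winning strategies]
\label{thm:all}
For every inductive map $S$, the following are equivalent.
\begin{enumerate}
\item Some winning envelope simulates every winning strategy that stays in $S$.
\item The map $S$ has no stall.
\end{enumerate}
Suppose also that the moves between positions of $V_S$ form an analytic set, as
they do when $S$ and all tests and domains are first-order. Then, for any core
$P$, both are equivalent to:
\begin{enumerate}
\setcounter{enumi}{2}
\item The winning envelope $E(S,P,\tick_2)$ simulates every winning strategy
that stays in $S$.
\end{enumerate}
\end{theorem}

Under the analyticity assumption there is thus a gap. Either a clock of height
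$\omega_1\cdot\omega_1$ accommodates all winning strategies, or no envelope with
at most $\cont$ ghost values does.

\section{Related Work}
\label{sec:related}

\begin{itemize}
\item \emph{Subvalue maps} and their maximal element are due to Kabra et al.\
\cite{KLMP}. A later synthesis pipeline \cite{KLMMP} finds such maps with
language models and verifies the same inductive conditions. Every inductive map,
however it is found, is an input to Theorem~\ref{thm:main}.

\item \emph{Permissive strategies} were introduced by Bernet, Janin, and
Walukiewicz \cite{BJW}. On finite parity games, they use bounded counters to
subsume all memoryless winning strategies. Neider, Rabinovich, and Zimmermann
\cite{NRZ} treat Muller games. Our clocks follow this idea of reducing liveness
to a countdown, and the conflict between liveness and maximality in
Proposition~\ref{prop:nomax} is familiar from that setting. Here the arenas are
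uncountable and the simulated controllers have unlimited memory.

\item \emph{Strategy templates} \cite{ANS,ABC} describe families of winning
strategies on finite graphs. They include liveness obligations that the
controller must honor over the whole play. A clocked envelope constrains only
the initial configuration and the individual steps.

\item \emph{Definable strategies} for parity games with boundedly many
priorities exist in least fixed-point logic \cite{CGLP}, and first-order game
logic is equiexpressive with the first-order $\mu$-calculus \cite{AP25}. These
are the closest results to Theorem~\ref{thm:core}. They do not address
permissiveness.

\item \emph{Ordinal ranks} are a classical tool for termination under countable
nondeterminism \cite{AptPlotkin} and for parity games \cite{EJ}. Chatterjee et
al.\ \cite{CGKSZ} give real-valued ranking certificates for reachability games,
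which are complete when the opponent has finitely many choices per step. Such a
certificate shows that some strategy wins. Our problem is to accommodate the
ranks of many strategies at once. The bounds on these ranks use descriptive set
theory \cite{Kechris}, including an argument on coanalytic inductive definitions
that goes back to Moschovakis and to Cenzer and Mauldin \cite{CM}.

\item \emph{Guidable automata} simulate every automaton of a given class whose
language they contain \cite{CL,BHLP}. Item 3 of Theorem~\ref{thm:main} is a
property of this kind. Switching from an untrusted controller to a verified
fallback is the \emph{Simplex} design \cite{Sha}.
\end{itemize}

\section{Conclusion and Future Work}

Every hybrid game has a definable envelope that permits all finite behaviors of
the maximal subvalue map and wins all its plays. One linear clock lets it
simulate every analytic winning envelope, and stalls determine whether an
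envelope with real ghosts can simulate all winning strategies. Two questions
remain. The first is to identify classes of games for which quantifier-free
cores can be synthesized. The second is whether the envelope in
Theorem~\ref{thm:all} can be made definable without the analyticity assumption.

\begin{thebibliography}{99}
\bibitem{AP25} N.~Abou El Wafa and A.~Platzer. Differential equations as
fixpoints and games. arXiv:2504.03495, 2025.
\bibitem{ABC} A.~Anand, C.~Baier, C.~Chau, S.~Kl\"uppelholz, A.~Mirzaei,
S.~P.~Nayak, and A.-K.~Schmuck. Concurrent permissive strategy templates.
arXiv:2601.13500, 2026.
\bibitem{ANS} A.~Anand, S.~P.~Nayak, and A.-K.~Schmuck. Synthesizing permissive
winning strategy templates for parity games. In \emph{CAV}, 2023.
\bibitem{AptPlotkin} K.~R.~Apt and G.~D.~Plotkin. Countable nondeterminism and
random assignment. \emph{J.~ACM} 33(4):724--767, 1986.
\bibitem{BJW} J.~Bernet, D.~Janin, and I.~Walukiewicz. Permissive strategies:
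from parity games to safety games. \emph{RAIRO ITA} 36(3):261--275, 2002.
\bibitem{BHLP} U.~Boker, T.~A.~Henzinger, K.~Lehtinen, and K.~Prakash.
History-determinism vs fair simulation. arXiv:2407.08620, 2024.
\bibitem{CGLP} F.~Canavoi, E.~Gr\"adel, S.~Le{\ss}enich, and W.~Pakusa. Defining
winning strategies in fixed-point logic. In \emph{LICS}, 366--377, 2015.
\bibitem{CM} D.~Cenzer and R.~D.~Mauldin. Inductive definability: measure and
category. \emph{Adv.\ Math.} 38:55--90, 1980.
\bibitem{CGKSZ} K.~Chatterjee, E.~K.~Goharshady, M.~Karrabi, M.~Seeliger, and
D.~\v{Z}ikeli\'c. Automated approach for solving infinite-state polynomial
reachability games. arXiv:2605.10169, 2026.
\bibitem{CL} T.~Colcombet and C.~L\"oding. The non-deterministic Mostowski
hierarchy and distance-parity automata. In \emph{ICALP}, 2008.
\bibitem{EJ} E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and
determinacy. In \emph{FOCS}, 1991.
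\bibitem{KLMMP} A.~Kabra, J.~Laurent, R.~Martins, S.~Mitsch, and A.~Platzer.
LLM-powered automatic theorem proving and synthesis for hybrid systems and
games. arXiv:2603.00737, 2026.
\bibitem{KLMP} A.~Kabra, J.~Laurent, S.~Mitsch, and A.~Platzer. Hybrid game
control envelope synthesis. arXiv:2508.05997, 2025.
\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.
\bibitem{Mos} Y.~N.~Moschovakis. \emph{Elementary Induction on Abstract
Structures}. North-Holland, 1974.
\bibitem{NRZ} D.~Neider, R.~Rabinovich, and M.~Zimmermann. Down the Borel
hierarchy: solving Muller games via safety games. arXiv:1210.2457, 2012.
\bibitem{Platzer15} A.~Platzer. Differential game logic. \emph{ACM Trans.\
Comput.\ Log.} 17(1):1:1--1:51, 2015.
\bibitem{Sha} L.~Sha. Using simplicity to control complexity. \emph{IEEE
Software} 18(4):20--28, 2001.
\end{thebibliography}

\appendix
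\section{Proofs}
\label{app:proofs}

\subsection{Plays and Subvalue Maps}

\begin{proof}[Proof of Lemma~\ref{lem:adequacy}]
For a single subgame $b$, let $W_b(X)$ be the set of states from which the
required strategy exists. Strategies for consecutive subgames compose.
Conversely, what remains of a strategy after it leaves one subgame is a strategy
for the following ones. So it suffices to prove $W_b=\win_{b^P}$, which we do by
induction on $b$. Atomic games and choices are immediate, and the observation
just made handles $g;d$.

Let $b$ be a loop with body $g$, and put $W=W_b(X)$ and $Z=\win_{b^P}(X)$. The
same observation and the induction hypothesis show that $W$ is a fixpoint of the
operator that defines $Z$.

If $b$ is Angel's, then $Z\subseteq W$. Suppose that a strategy witnesses
$\sigma\in W\setminus Z$. It cannot stop at $\sigma$, as that would put $\sigma$
in $Z$. Hence it repeats, and $\sigma\notin\win_{g^P}(Z)=W_g(Z)$. Its plays that
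remain in $g$ are won, so one of its plays returns to $b$ in a state outside
$Z$. Iterating this argument gives a play of the strategy that diverges in $b$,
a contradiction.

If $b$ is Demon's, then $W\subseteq Z$. From $Z=X\cap W_g(Z)$, Angel plays each
round with a strategy for $g$ with target $Z$. Every play then leaves $b$ in
$X$, is won within one round, or diverges in $b$. Thus $Z\subseteq W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scope}]
(1) By Lemma~\ref{lem:adequacy} for the policy of all moves, $V_{\Smax}$ is the
set of positions from which Angel has a winning strategy. Such a strategy visits
only winning positions, so it is a $P_{\Smax}$-strategy. By
Lemma~\ref{lem:adequacy} again, this gives the condition for Angel loops in
Definition~\ref{def:inductive}. The conditions for the other subgames hold
because a winning Angel position has a move to a winning position, and all moves
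from a winning Demon position lead to winning positions.

At a reachable configuration of a winning envelope, Angel obtains a winning
strategy by always choosing a step and by lifting each move of Demon to a step.
So the position lies in $V_{\Smax}$.

(2) Apart from those of differential equations, the moves are semialgebraic. The
flow $\Phi(\sigma,t)$ of a polynomial differential equation is continuous on an
open domain. Consider the pairs $(\sigma,t)$ in this domain, with $t\ge0$, for
which $\Phi(\sigma,t')\not\models Q$ at some $t'\in[0,t]$. Semialgebraic sets
are $F_\sigma$, so these pairs form the projection of a $\sigma$-compact set,
which is again $\sigma$-compact. The admissible pairs therefore form a Borel
set, and the moves are a continuous image of it. For the last claim, finite
sequences of positions form a Polish space, and a Borel strategy adds only Borel
conditions to the move relation.
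\end{proof}

From now on $S$ is inductive. For $P\subseteq P_S$, call an Angel loop $\ell$
\emph{viable under $P$} if, from every position of $V_S$ inside $\ell$, Angel
has a $P$-strategy whose plays leave $\ell$ or are won by her inside $\ell$.

\begin{lemma}[Inductive maps are viable]
\label{lem:viable}
The set $V_S$ is closed under the moves of $P_S$. Every Angel position in $V_S$
has a move in $P_S$. Every Angel loop is viable under $P_S$.
\end{lemma}

\begin{proof}
The first two claims are read off Definition~\ref{def:inductive}. For an Angel
loop $b=g^*$, unfolding the loop once shows that $S(b)$ implies
$S(g)\lor S(\suc(b))$. Positions of $V_S$ with label $\fin$ are Demon's.

Structural induction shows that $S(b)\to\dia{b^{P_S}}S(\suc(b))$ is valid for
every subgame $b$. For Angel loops this is assumed. For Demon loops, $S(b)$ is
an invariant that implies $S(\suc(b))$. The other cases follow from the
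definitions and monotonicity. Now take a position of $V_S$ inside an Angel loop
$\ell$. Chain these implications along the successors of its label up to
$\suc(\ell)$, and apply Lemma~\ref{lem:adequacy}.
\end{proof}

\subsection{Cores}

Let $\rho$ be a game that acts on $\bar x$, up to auxiliary variables that are
written before they are read, and let $\Gamma=\win_\rho$. Define the stages
$X_\xi=\bigcup_{\eta<\xi}\Gamma(X_\eta)$. They increase, satisfy
$X_{\xi+1}=\Gamma(X_\xi)$, and eventually equal the least fixpoint $X_\infty$.
Let $|x|$ be the least $\xi$ with $x\in X_\xi$, which is a successor ordinal.
Put $|x|=\infty$ for $x\notin X_\infty$. Let $\rho_{\bar z}$ be a copy of $\rho$
on fresh variables $\bar z$, and define
\[
\mathsf{Race}(\bar x,\bar z)\equiv
\bigl\langle\bigl((\rho_{\bar z})^d;\rho\bigr)^*\bigr\rangle\bot .
\]

\begin{lemma}[Stage comparison, after \cite{Mos}]
\label{lem:race}
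If $|x|<|z|$, then $\mathsf{Race}(x,z)$ holds. The converse is true when
$|z|\ne\infty$.
\end{lemma}

\begin{proof}
For a set $R$ of pairs of states, write $R_z=\{x:(x,z)\in R\}$. The formula
$\mathsf{Race}$ denotes the least fixpoint of the monotone operator
\[
T(R)=\bigl\{(x,z): z\notin\Gamma(\{z':x\notin\Gamma(R_{z'})\})\bigr\}.
\]

Let $R$ be this fixpoint and let $|x|=\eta+1<|z|$. We show $(x,z)\in R$ by
induction on $|x|$. For $z'\notin X_\eta$, the induction hypothesis gives
$X_\eta\subseteq R_{z'}$, and so $x\in\Gamma(R_{z'})$. Hence
$\{z':x\notin\Gamma(R_{z'})\}\subseteq X_\eta$. As $z\notin\Gamma(X_\eta)$, we
get $(x,z)\in T(R)=R$.

For the converse, let $R'=\{(x,z):|x|<|z|\text{ or }|z|=\infty\}$. It suffices
to show $T(R')\subseteq R'$. Take $(x,z)\notin R'$, so that $|z|=\eta+1$ and
$x\notin X_\eta$ for some $\eta$. Each $z'\in X_\eta$ has
$|z'|=\zeta+1\le\eta$ for some $\zeta$. Then
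$\Gamma(R'_{z'})=\Gamma(X_\zeta)\subseteq X_\eta$, so $x\notin\Gamma(R'_{z'})$.
Thus $X_\eta\subseteq\{z':x\notin\Gamma(R'_{z'})\}$. As $z\in\Gamma(X_\eta)$, we
get $(x,z)\notin T(R')$.
\end{proof}

\begin{lemma}[Pruning one loop]
\label{lem:prune}
Let $P\subseteq P_S$ be a definable policy under which $\ell=g^*$ is viable. One
can compute a definable policy $P'\subseteq P$ that agrees with $P$ at positions
outside $\ell$, such that $\ell$ is viable under $P'$ and no play from $V_S$
with moves in $P'$ diverges in $\ell$.
\end{lemma}

\begin{proof}
\emph{Levels.} Use the stages of the game
\[
\rho\equiv(?P_{\ell,\suc(\ell)};\,!\bot)\cup(?P_{\ell,g};\,g^P).
\]
Its least fixpoint $X_\infty$ is the set denoted by $\dia{\ell^P}\top$. For a
label $b$ inside $\ell$, let $b=b_0,\dots,b_k=\ell$ be its chain of successors
up to $\ell$, and put $\gamma_b\equiv b_0^P;\dots;b_{k-1}^P$. For $b=\ell$ this
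is the game $?\top$. The \emph{level} $|p|$ of $p=(b,\sigma)$ is the least $\xi$
with $\sigma\in\win_{\gamma_b}(X_\xi)$. The level of a head is thus $|\sigma|$.
By Lemma~\ref{lem:adequacy}, a position in the body has level at most $\xi$
exactly when some $P$-strategy from it ensures the following:
\begin{equation}
\label{eq:level}
\text{the play is won inside $g$, or its first head of $\ell$ has level at most $\xi$.}
\end{equation}
By viability, all heads of $\ell$ in $V_S$ have a level. Since $P$ preserves
$V_S$, viability then gives a level to every position of $V_S$ inside $\ell$.
Only these positions matter below.

\emph{The policy.} Obtain $P'$ from $P$ by deleting Angel's moves from positions
in the body that raise the level, and her moves from $\ell$ to $g$ that do not
lower it. By \eqref{eq:level}, Demon's moves in the body never raise the level.
A play from $V_S$ in $P'$ that diverged in $\ell$ would therefore give an
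infinite descending sequence of ordinals.

\emph{Viability.} We construct a $P'$-strategy from each position $p$ by
induction on its level $\xi$, treating heads first. If $p=(\ell,\sigma)$, then
$\xi=\eta+1$ and $\sigma\in\Gamma(X_\eta)$. Either $P$, and hence $P'$, lets
Angel leave the loop, or $P$ contains the move to $(g,\sigma)$ and that position
has level at most $\eta$. In the second case the move is in $P'$, and the
induction hypothesis applies.

If $p$ is in the body, take a $P$-strategy that satisfies \eqref{eq:level}.
Every position that it reaches, up to the first head of $\ell$, has level at
most $\xi$, as the remainder of the strategy shows. Follow it while the play is
in the body at level $\xi$. Its moves there belong to $P'$. At the first head of
$\ell$ or position of smaller level, switch to the strategy already constructed.
Plays without a switch are won by \eqref{eq:level}.

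\emph{Definability.} Let
$L_b(\bar x,\bar z)\equiv\dia{\gamma_b}\mathsf{Race}(\bar x,\bar z)$. For
positions that have levels, we claim that
\begin{equation}
\label{eq:less}
|(b,\bar x)|<|(b',\bar y)|
\iff
\exists\bar z\,\bigl(L_b(\bar x,\bar z)\land\neg L_{b'}(\bar y,\bar z)\bigr).
\end{equation}
If $|z|=\eta+1$, then by Lemma~\ref{lem:race} the formula $L_b(x,z)$ says that
$|(b,x)|\le\eta$. If $|z|=\infty$, then it holds for every position that has a
level. This proves the implication from right to left. For the other direction,
let $\eta=|(b,\bar x)|$. Some position has a larger level, so
$X_\eta\ne X_\infty$. Hence there is a $z$ with $|z|=\eta+1$, and it is a
witness. Conjoining instances of \eqref{eq:less} or its negation to the formulas
of $P$ defines $P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Start from $P_S$ and apply Lemma~\ref{lem:prune} to each Angel loop, treating a
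loop before the loops inside it. Two properties hold throughout: every untreated
Angel loop is viable, and every Angel position in $V_S$ has a permitted move.
Initially they hold by Lemma~\ref{lem:viable}. When $\ell$ is treated, positions
outside $\ell$ keep their moves, and $\ell$ remains viable. Viability of $\ell$
implies both properties for the loops and positions inside it. Every other
untreated loop is disjoint from $\ell$ and is unaffected.

Later deletions create no new plays. So a play of the final policy from $V_S$
does not diverge in an Angel loop. It also does not end at an Angel position.
Angel therefore wins it.
\end{proof}

\subsection{Clocks and Simulation}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Choose a relation $R$ on $\N$ that has no infinite chain
$k_0\,R\,k_1\,R\cdots$ and has an element of rank $\theta$. Let
\[
A=\{8^k:k\in\N\}\cup\{8^{k'}+2\cdot8^k:k\,R\,k'\},
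\qquad w=\sum_{e\in A}2^{-e-1}.
\]
The complement of $A$ is infinite, so $\sh^e(w)\ge\frac12$ exactly when
$e\in A$. Call a value $(w,8^k,0,0,s)$ with $s\ge\frac12$ a \emph{checkpoint for
$k$}.

From such a checkpoint, tick (a) chooses some $m\ge1$. The following ticks are
determined until (a) is enabled again. If $m$ is not an integer, the clock halts
when $0<i<1$. If $m$ is an integer, the clock reaches $i=0$ exactly when
$m\in A$. After $2\cdot8^k$ more ticks it then reaches
$(w,m,0,0,\sh^{m+2\cdot8^k}(w))$. It can continue from there exactly when
$m+2\cdot8^k\in A$.

The two kinds of elements of $A$ are congruent to $1$ and to $3$ modulo $7$. If
both $m$ and $m+2\cdot8^k$ lie in $A$, then $m$ is therefore some $8^{k'}$, and
$m+2\cdot8^k$ is of the second kind. Its octal expansion determines $k$ and
$k'$, so $k\,R\,k'$. Conversely, if $k\,R\,k'$, then $m=8^{k'}$ passes both
checks.

Thus the clock either halts or reaches a checkpoint for some $k'$ with
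$k\,R\,k'$, and each such $k'$ can be reached. By induction on $R$, every
checkpoint for $k$ is terminating, and its height is at least the rank of $k$.
\end{proof}

\begin{lemma}[Clocked envelopes win]
\label{lem:wins}
For every core $P$ and every clock $\tick$, the envelope $E(S,P,\tick)$ wins and
stays in $S$.
\end{lemma}

\begin{proof}
Both kinds of steps preserve $V_S$. Fallback steps lift every move of Demon and
are available at every Angel position of $V_S$. So $E(S,P,\tick)$ is an
envelope, and a finite maximal run ends at a Demon position without moves.

An infinite run with a fallback step uses only moves of $P$ from then on, so it
is won. In a run of free steps, all clock values are terminating. If such a run
diverged in an Angel loop $\ell$, then $c_\ell$ would tick infinitely often
after its last reset, which is impossible.
\end{proof}

Let $F$ be a winning envelope and $\ell$ an Angel loop. For reachable
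configurations $u,u'$ at heads of $\ell$, write $u\rhd_\ell u'$ if a nonempty
sequence of steps inside $\ell$ leads from $u$ to $u'$. This relation is
transitive. It is well-founded, since an infinite chain would give a run that
diverges in $\ell$. Define
$\rk_\ell(u)=\sup\{\rk_\ell(u')+1:u\rhd_\ell u'\}$.

\begin{lemma}[Ranks and simulation]
\label{lem:sim}
Let $F$ be a winning envelope.
\begin{enumerate}
\item If a winning envelope $G$ simulates $F$, then every value of $\rk_\ell$ in
$F$ is at most some value of $\rk_\ell$ in $G$.
\item Suppose that $F$ stays in $S$. Suppose also that, for each initial
configuration, some terminating value $c$ of $\tick$ has height at least every
rank reachable from that configuration. Then $E(S,P,\tick)$ simulates $F$ by
free steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every reachable configuration $u$ of $F$ is related to a reachable
configuration $\hat u$ of $G$. If $u\rhd_\ell u'$, then matching the steps gives
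some $\hat u'$ related to $u'$ with $\hat u\rhd_\ell\hat u'$. Induction on
$\rk_\ell(\hat u)$ yields $\rk_\ell(u)\le\rk_\ell(\hat u)$.

(2) Match an initial configuration by setting $c_0=c$. On the configurations
reachable from it, let $r_\ell$ be any ordinal-valued maps that are bounded by
$\|c\|$ and strictly decrease along $\rhd_\ell$. The maps $\rk_\ell$ qualify.
Match each step of $F$ by a free step, maintaining this invariant: while the play
is inside $\ell$, we have $\|c_\ell\|\ge r_\ell(u)$ for the latest configuration
$u$ of $F$ at a head of $\ell$.

Entering $\ell$ establishes the invariant. On a return to $\ell$ in
configuration $u'$, we have $u\rhd_\ell u'$ and hence
$\|c_\ell\|>r_\ell(u')$. So $c_\ell$ can tick to a value of height at least
$r_\ell(u')$. Other moves leave $c_\ell$ unchanged. The pairs of configurations
that arise in this way form a simulation.
\end{proof}

We use the following facts about Polish spaces, all from \cite{Kechris}. A set
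is \emph{coanalytic} if its complement is analytic.
\begin{enumerate}
\item[(D1)] Analytic sets are closed under countable unions and intersections,
and under Borel images and preimages. An uncountable analytic set has
cardinality $\cont$ (Sections 14 and 29).
\item[(D2)] If countably many coanalytic sets $C_i$ cover an analytic set, then
so do some Borel sets $B_i\subseteq C_i$ (Novikov's separation theorem, Section
28).
\item[(D3)] The ranks of an analytic well-founded relation are bounded by a
countable ordinal (Section 31).
\item[(D4)] If $A\subseteq Y\times Z$ is analytic, then so is the set of $y$
whose section $A_y$ is uncountable (Mazurkiewicz--Sierpi\'nski, Section 29).
\item[(D5)] There is a coanalytic $U\subseteq2^\N\times Y$ that has every
coanalytic subset of $Y$ as a section. There is also a map
$\nu:2^\N\times Y\to\omega_1+1$, with $\nu<\omega_1$ exactly on $U$, for which
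the relation $\nu(s)<\nu(t)$ is coanalytic (Sections 14 and 34).
\end{enumerate}
The next lemma is a standard consequence of these facts.

\begin{lemma}[Borel ranks]
\label{lem:borel}
For an analytic well-founded relation $\rhd$ on a Polish space, there is a Borel
map into a countable ordinal that strictly decreases along $\rhd$.
\end{lemma}

\begin{proof}
Let $C_\xi$ be the set of points of rank at most $\xi$. It consists of the
points whose $\rhd$-successors all lie in $\bigcup_{\eta<\xi}C_\eta$, so it is
coanalytic for countable $\xi$. We show by induction on countable $\xi$ that
every analytic $B\subseteq C_\xi$ is contained in a Borel set that is closed
under successors and carries a decreasing Borel map into $\xi+1$. By (D3), this
applies to the whole space for some $\xi$.

The successors of points of $B$ form an analytic set. By (D2), it is covered by
Borel sets $B_\eta\subseteq C_\eta$ with $\eta<\xi$. The induction hypothesis
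gives sets $B'_\eta\supseteq B_\eta$ with maps $r_\eta$. Their union $B'$ is
Borel and closed under successors. On it,
$r(u)=\min\{r_\eta(u):u\in B'_\eta\}$ is Borel, decreasing, and less than $\xi$.
The points whose successors all lie in $B'$ form a coanalytic superset of $B$.
By (D2), that set has a Borel subset $B''\supseteq B$. Extend $r$ to
$B'\cup B''$ by the value $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) This follows from Lemma~\ref{lem:wins} and the existence of a terminating
value.

(2) By Lemma~\ref{lem:wins}, the paths of $E$ are $S$-paths and its plays are
won. Conversely, take an $S$-play won by Angel. During each stay inside an Angel
loop, it returns to that loop finitely often. Choose $c_0$ with
$\|c_0\|\ge\omega$. At each return, tick to a value whose height is at least the
number of returns left in the current stay. This lifts the play to a run of $E$.
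Every finite $S$-path extends to such a play by following $P$, so it is a path
of $E$.

(3) Suppose first that the initial set of $F$ is analytic. By (D1), so are the
set of reachable configurations and each relation $\rhd_\ell$.
Lemma~\ref{lem:borel} gives decreasing Borel maps $r_\ell$ with a common
countable bound $\theta$, which then also bounds the ranks.
Lemma~\ref{lem:clock} gives a terminating $c$ with $\|c\|\ge\theta$. Apply the
construction of Lemma~\ref{lem:sim}(2) to these maps and this $c$.

For each terminating $c'$ and each $\xi<\|c'\|$, fix a successor
$\mathsf{next}(c',\xi)$ of height at least $\xi$. The update at a return is
$c_\ell:=\mathsf{next}(c_\ell,r_\ell(u'))$. Only countably many values arise
from $c$ by applying $\mathsf{next}$ with arguments $\xi\le\theta$. Restricted
to these values, the update is Borel.

For an arbitrary initial set, apply the same argument to each initial
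configuration separately, and take the union of the simulations.

(4) The ghosts are one flag and $N+1$ values in $\R^5$. The ticks of
Definition~\ref{def:clock} are described by a quantifier-free linear formula in
the old and new values, since $m$ is a component of the new value. The remaining
claims follow from Definition~\ref{def:clocked} and formula~\eqref{eq:term}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
Apply Theorem~\ref{thm:main} to $\Smax$ and the core of Theorem~\ref{thm:core}.
By Lemma~\ref{lem:scope}(1), every winning envelope stays in $\Smax$.
\end{proof}

\subsection{Limits}

\begin{proof}[Proof of Proposition~\ref{prop:nomax}]
The runs of a history-based envelope are determined by its tree of finite paths.
If Angel wins every $S$-play, then the tree of all finite $S$-paths is a winning
envelope by Lemma~\ref{lem:viable}, and it is the greatest one.

Otherwise, every history-based winning envelope $F$ that stays in $S$ omits some
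finite prefix $\pi$ of a losing $S$-play. Let $\tau$ be a strategy that follows
$\pi$ until it ends or Demon deviates, and then follows a core. The union of the
trees of $F$ and $\tau$ is an envelope that stays in $S$ and gives Angel a move
at each of her nodes. Each infinite branch lies in one of the two trees, since
one of them contains infinitely many of its prefixes. So the union wins, and it
is strictly larger than $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
By (D1) and (D3), the ranks of such an envelope have a countable bound $\theta$.
Take a well-founded relation $R$ on $\N$ with an element $k_0$ of rank greater
than $\theta$. Consider the following strategy, which keeps a number $k$,
initially $k_0$. It plays a round with $v:=1$. If Demon's duration is
$1+2^{-k'}$ with $k\,R\,k'$, it continues in the same way with $k'$. Otherwise
it switches to the core of Section~\ref{sec:overview}. This strategy is Borel
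and wins. By induction on $R$, its initial configuration has rank greater than
$\theta$. By Lemma~\ref{lem:sim}(1), the envelope does not simulate it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Take a path of a winning strategy that ends at a head of an Angel loop $\ell$.
Its continuations inside $\ell$ form a finitely branching tree. An infinite
branch would diverge in a loop inside $\ell$, and all those loops are Angel's.
By K\"onig's lemma the tree is finite. All ranks are therefore finite, and
Lemma~\ref{lem:sim}(2) applies with $\|c\|\ge\omega$.
\end{proof}

For the last theorem, fix an Angel loop $\ell$ and let $H$ be the set of its
heads. Let $\kappa\in\{\omega_1,\cont\}$. Both cardinals have uncountable
cofinality. For $X\subseteq H$, let $D_\kappa(X)$ be the set of heads that have
a fan of at least $\kappa$ paths ending in $X$. This operator is monotone. Put
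$H_\xi=H\cap\bigcap_{\eta<\xi}D_\kappa(H_\eta)$. The \emph{$\kappa$-depth} of a
head $p$ is the least $\xi$ with $p\notin D_\kappa(H_\xi)$, if there is one.

\begin{lemma}[Depth bounds rank]
\label{lem:depth}
Let $h$ be a path of a winning strategy that stays in $S$. If $h$ ends at a head
$p$ of $\kappa$-depth $\xi$, then $\rk_\ell(h)<\kappa\cdot(\xi+1)$.
\end{lemma}

\begin{proof}
We use induction on $\xi$. Suppose that $h\rhd_\ell h'$ and that $h'$ ends at
$p'$. Prefixing the path from $p$ to $p'$ turns a fan from $p'$ into a fan from
$p$. Hence $p'\notin D_\kappa(H_\xi)$, and $p'$ has depth at most $\xi$.

Let $T$ consist of $h$ and of those $h'$ with $h\rhd_\ell h'$ that end at depth
exactly $\xi$. They all end in $H_\xi$. The strategy is deterministic, so the
proper extensions of $h$ in $T$ of any one length give a fan from $p$. Each such
fan has fewer than $\kappa$ paths. As $\kappa$ has uncountable cofinality,
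$|T|<\kappa$. The rank function $r$ of $\rhd_\ell$ restricted to $T$ therefore
takes values below $\kappa$.

Every $\rhd_\ell$-successor of a member of $T$ either lies in $T$ or ends at a
depth $\eta<\xi$. In the second case its rank is less than
$\kappa\cdot(\eta+1)\le\kappa\cdot\xi$. Induction on $r$ now gives
$\rk_\ell(h')\le\kappa\cdot\xi+r(h')$ for all $h'\in T$.
\end{proof}

\begin{lemma}[Countable depth]
\label{lem:countable}
Suppose that the moves between positions of $V_S$ form an analytic set. Then
there is a set $K\subseteq H$ with $K\subseteq D_\cont(K)$ such that every head
outside $K$ has countable $\omega_1$-depth.
\end{lemma}

\begin{proof}
Write $D=D_{\omega_1}$, and consider only moves within $V_S$ and inside $\ell$.
For a Demon position $q$, let $N_q(X)$ be the set of positions, one move after
$q$, from which $X$ can be reached in zero or more moves. Then
\begin{equation}
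\label{eq:fan}
p\in D(X)\iff
\text{$N_q(X)$ is uncountable for some Demon position $q$ reachable from $p$.}
\end{equation}
Indeed, the prefixes of an uncountable fan form a tree of finite height. Some
node of it has uncountably many children, and that node ends at a Demon
position. Conversely, fix a path from $p$ to $q$, and continue it through each
member of $N_q(X)$ to $X$. Uncountably many of these paths have the same length,
and they form a fan. If $X$ is analytic, then an uncountable $N_q(X)$ has size
$\cont$ by (D1), and $\cont$ of the paths have the same length. So
$D(X)=D_\cont(X)$ for analytic $X$.

The rest is the usual argument for coanalytic inductive definitions
\cite[Section 35]{Kechris}. Take $U$ and $\nu$ from (D5) for $Y=2^\N\times H$.
By \eqref{eq:fan}, (D1), and (D4), the set
\[
\bigl\{(y,p): p\notin D(\{p':\nu(y,y,p')\ge\nu(y,y,p)\})\bigr\}
\]
is coanalytic. It is thus the section of $U$ at some $y_0$. With
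$\mu(p)=\nu(y_0,y_0,p)$, we obtain
\begin{equation}
\label{eq:diag}
\mu(p)<\omega_1\iff p\notin D(\{p':\mu(p')\ge\mu(p)\}).
\end{equation}
The set $K=\{p:\mu(p)=\omega_1\}$ is analytic, and \eqref{eq:diag} gives
$K\subseteq D(K)=D_\cont(K)$.

We show by induction on $\mu(p)<\omega_1$ that $p$ has depth at most $\mu(p)$.
By the induction hypothesis, no $p'$ with $\mu(p')<\mu(p)$ lies in
$H_{\mu(p)}$. So $H_{\mu(p)}\subseteq\{p':\mu(p')\ge\mu(p)\}$. Monotonicity and
\eqref{eq:diag} give $p\notin D(H_{\mu(p)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix a core $P$, which exists by Theorem~\ref{thm:core}.

$(1)\Rightarrow(2)$. Suppose that $K$ is a stall at the loop $\ell$. For each
$p\in K$ and each ordinal $\xi<\cont^+$, we construct a winning strategy
$\tau_{p,\xi}$ from $p$, within $V_S$, whose starting configuration has rank at
least $\xi$. Ranks of strategies started at $p$ are defined as before. For
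$\xi=0$, follow $P$.

For $\xi>0$, choose a fan of $\cont$ paths from $p$ that end in $K$, and a
surjection $\pi\mapsto\eta_\pi$ from this fan onto $\xi$. Angel follows the fan.
This is unambiguous because its paths first differ by moves of Demon. If Demon
leaves the fan, she follows $P$. If the play completes a path $\pi$ that ends at
$p'$, she continues with $\tau_{p',\eta_\pi}$. Every play is won, and the rank
is at least $\sup_\pi(\eta_\pi+1)=\xi$.

Now follow an $S$-path to some $p\in K$, using $P$ if Demon deviates, and
continue with $\tau_{p,\xi}$. This gives winning strategies that stay in $S$ and
whose ranks are unbounded in $\cont^+$. A winning envelope has at most $\cont$
configurations, so its ranks are bounded below $\cont^+$. By
Lemma~\ref{lem:sim}(1), it cannot simulate all these strategies.

$(2)\Rightarrow(1)$. Take $\kappa=\cont$ and an Angel loop $\ell$. The sets
$H_\xi$ decrease and $|H|\le\cont$, so $H_{\theta+1}=H_\theta$ for some
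$\theta<\cont^+$. Then $H_\theta\subseteq D_\cont(H_\theta)$. Since there is no
stall, no head on an $S$-path lies in $H_\theta$. All such heads therefore have
depth less than $\theta$. By Lemma~\ref{lem:depth}, the ordinal
$\cont\cdot\theta<\cont^+$ bounds $\rk_\ell$ for all winning strategies that
stay in $S$.

Let $\Theta<\cont^+$ be the largest of these bounds over the finitely many Angel
loops. Well-order a subset of $\R$ in type $\Theta+1$, and let each element tick
to all smaller ones. The greatest element has height $\Theta$. By
Lemmas~\ref{lem:wins} and~\ref{lem:sim}(2), the envelope with this clock
satisfies (1).

$(2)\Rightarrow(3)$. Under the analyticity assumption, take $K$ from
Lemma~\ref{lem:countable} for each Angel loop. Since there is no stall, no head
on an $S$-path lies in $K$. By Lemma~\ref{lem:depth} with $\kappa=\omega_1$, all
ranks of winning strategies that stay in $S$ are less than
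$\omega_1\cdot\omega_1$.

A tick of $\tick_2$ from a pair of terminating values leads to another such pair
and lowers $(\|c_1\|,\|c_2\|)$ lexicographically. So the top value is
terminating. We show by lexicographic induction that such a pair has height at
least $\omega_1\cdot\|c_1\|+\|c_2\|$. Write a smaller ordinal as
$\omega_1\cdot\xi+\zeta$ with $\zeta<\omega_1$. If $\xi=\|c_1\|$, tick $c_2$ to
a value of height at least $\zeta$. If $\xi<\|c_1\|$, tick $c_1$ to a value of
height at least $\xi$, and use Lemma~\ref{lem:clock} to choose $c_2'$ of height
at least $\zeta$. In both cases the new pair has height at least
$\omega_1\cdot\xi+\zeta$. By Lemma~\ref{lem:clock} again, the top value has
height at least $\omega_1\cdot\omega_1$. Lemma~\ref{lem:sim}(2) gives (3).

$(3)\Rightarrow(1)$ follows from Lemma~\ref{lem:wins}.
\end{proof}

\end{document}
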